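# Linear Property Elicitation in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A property of a distribution is *linear* if it commutes with mixtures. For linear properties with values in $\mathbb R^k$, Frongillo and Kash (2015) proved that every proper scoring rule has Bregman form on the relative interior of the report space. They left open the case of infinite-dimensional reports, such as a marginal distribution or the sequence of all moments. For these properties the relative interior is empty.

We prove the characterization for every convex set of distributions and every linear property with values in any real vector space, replacing the relative interior by a larger set of *rigid* reports. For finite outcome spaces and for full models of densities, no further report can be added. For the moment sequence, the rigid reports are exactly the indeterminate sequences, and there every proper score is a polynomial plus a fixed function. We also determine which linear properties of densities are elicitable. In particular, no score with finite expectations elicits the sequence of all moments.

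**Keywords:** Elicitation, linear property, scoring rule, Bregman divergence, moment problem, kernel score.

## 1. Introduction

A scoring rule elicits a property of a distribution if a forecaster maximizes her expected score by reporting that property, and only by doing so. A description of all such rules tells us which objectives can be used to evaluate or learn the property. Many targets of forecasting are linear in the distribution but have infinitely many coordinates: the mean of a random curve, the marginals of a random vector, or the moments of a random variable. This paper describes the scores for these targets.

The connection between means and Bregman divergences originates with Savage (1971). It was developed under various regularity conditions by Osband and Reichelstein (1985), Banerjee et al. (2005), Gneiting (2011), and Abernethy and Frongillo (2012). Frongillo and Kash (2015, Theorem 11) removed the regularity conditions, leaving two restrictions. Reports must lie in $\mathbb R^k$, and the conclusion covers only the relative interior of the report space. They suggested an extension to topological vector spaces and named three test cases: the identity property, a marginal distribution, and the sequence of all moments.

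The first test case is the classical theory of scoring rules (Hendrickson and Buehler, 1971; Gneiting and Raftery, 2007; Frongillo and Kash, 2014). Within that theory, Ovcharov (2015) uses quasi-interior points to study when an entropy determines its score. Later work on means includes that of Fissler and Ziegel (2016), who derive the Bregman form from Osband's principle, and of Hartline et al. (2020), who handle boundary reports when optimizing a score. Both papers work in $\mathbb R^k$. Frongillo and Kash (2021) allow countably many reports in their study of elicitation complexity. We know of no earlier characterization that covers the other two test cases.

The main difficulty is that the finite-dimensional proof moves from a given report a short distance in every direction. In the test cases no report permits this. The usual remedy in convex analysis is the quasi-relative interior of Borwein and Lewis (1992), but we will see that the theorem is false there. In Section 3 we instead ask that each move become possible after adding an arbitrarily small multiple of one auxiliary measure. We call such reports rigid, and prove that the Bregman form holds at all of them.

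Section 4 computes the rigid reports. For full models of densities, the result is that a proper score can depart from Bregman form only on outcomes that the report declares impossible. Section 5 turns to strict elicitation. Squared error elicits every finite-dimensional linear property, but in infinite dimensions a new condition is needed, and the moment sequence violates it.

Our results are as follows.

1. The Bregman characterization holds at all rigid reports, in any dimension, for linear properties and for their ratios (Theorem 9, Corollary 10).
2. The rigid set cannot be enlarged for finite outcome spaces, for full models of densities, or for the moment sequence (Theorems 13 and 17).
3. On a full model of densities over a countably generated space, a linear property is elicitable if and only if a kernel score elicits it (Theorem 18).
4. The sequence of all moments is not elicitable (Corollary 19).

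The next section fixes the setting.

## 2. Background

### 2.1. Scores and linear properties

Let $\mathcal P$ be a nonempty convex set of probability measures on a measurable space $\Omega$, and let $\mathcal V$ be a real vector space. A *linear property* is a map $\Gamma:\mathcal P\to\mathcal V$ with $\Gamma(tp+(1-t)q)=t\Gamma(p)+(1-t)\Gamma(q)$ for $t\in[0,1]$. Its report space is $\mathcal R=\Gamma(\mathcal P)$, and its level sets are $\Gamma_r=\Gamma^{-1}(r)$.

**Definition 1** *A scoring rule is a function $\mathsf S:\mathcal R\times\Omega\to\mathbb R$ such that each $\mathsf S(r,\cdot)$ is $\mathcal P$-integrable. Put $\mathsf S(r,p)=\mathbb E_p[\mathsf S(r,\cdot)]$. The rule is proper on $A\subseteq\mathcal R$ if*
$$\mathsf S(r,p)\le \mathsf S(\Gamma(p),p)\qquad\text{whenever } r,\Gamma(p)\in A,$$
*and proper if this holds for $A=\mathcal R$. It elicits $\Gamma$ if it is proper and equality forces $r=\Gamma(p)$. We call $\Gamma$ elicitable if some scoring rule elicits it.*

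As in Frongillo and Kash (2015), expected scores are finite, and nothing is assumed about the dependence of $\mathsf S$ on $r$. A *subgradient* of $G$ at $r$ is a linear function $dG_r:\mathcal V\to\mathbb R$ with $G(x)\ge G(r)+dG_r(x-r)$ on the domain of $G$. The result we generalize is the following.

**Theorem 2 (Frongillo and Kash, 2015)** *Let $\Gamma(p)=\mathbb E_p[\phi]\in\mathbb R^k$. A scoring rule is proper on $\operatorname{relint}(\mathcal R)$ exactly when, for $r$ in that set,*
$$\mathsf S(r,\omega)=G(r)+dG_r(\phi(\omega)-r)+f(\omega)+h(r,\omega).\tag{1}$$
*Here $G$ is convex with subgradients $dG_r$, the function $f$ is $\mathcal P$-integrable, and $h(r,\cdot)$ has mean zero under every $p\in\mathcal P$.*

It is convenient to work with unnormalized measures. Put
$$\mathcal C=\{cp:c\ge0,\ p\in\mathcal P\},\qquad \mathcal C_r=\{cp:c>0,\ p\in\Gamma_r\},\qquad \mathcal E=\mathcal C-\mathcal C .$$
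For $v\in\mathcal E$ write $v(\psi)=\int\psi\,dv$ and $\mathsf S(r,v)=v(\mathsf S(r,\cdot))$. The property extends uniquely to a linear map $L:\mathcal E\to\mathcal V$. For nonzero $\mu\in\mathcal C$ we set $\Gamma(\mu)=L\mu/\mu(\Omega)$. The directions along level sets form the subspace
$$K=\{v\in\mathcal E: Lv=0,\ v(\Omega)=0\}=\{c(p-q):c>0,\ \Gamma(p)=\Gamma(q)\}.$$

Call a $\mathcal P$-integrable function $\psi$ *determined* if $\mathbb E_p[\psi]$ depends only on $\Gamma(p)$, that is, if $v(\psi)=0$ for all $v\in K$. In that case $v\mapsto v(\psi)$ factors through $v\mapsto(v(\Omega),Lv)$, so
$$\mathbb E_p[\psi]=c+d(\Gamma(p))\tag{2}$$
for a constant $c$ and a linear function $d:\mathcal V\to\mathbb R$.

### 2.2. Full models

The main theorem needs only convexity of $\mathcal P$. Our applications concern the usual domains of statistics, which are cut out by integrability conditions.

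**Definition 3** *Let $\mathcal M$ be a class of probability measures that is closed under countable mixtures and contains $q$ whenever $q\ll p\in\mathcal M$. Let $1\le w_1\le w_2\le\cdots$ be finite measurable functions. The associated full model is*
$$\mathcal P=\{p\in\mathcal M:\mathbb E_p[w_n]<\infty\text{ for all }n\}.$$
*It is dominated, or a full model of densities, if $\mathcal M=\{p:p\ll\lambda\}$ for a probability measure $\lambda$.*

A $\sigma$-finite reference measure can be replaced by an equivalent probability measure, so it gives nothing more general.

In a full model, $\mathcal E$ consists of the signed measures $v$ with $|v|\in\mathcal C$, and $\mathcal C$ is the set of nonnegative members of $\mathcal E$. We give $\mathcal E$ the norms $\|v\|_n=\int w_n\,d|v|$. If $\sum_j\|v_j\|_n<\infty$ for every $n$, then $\sum_j|v_j|\in\mathcal C$. Hence $\mathcal E$ is a Fréchet space, in which $\mathcal C$ is closed. Proofs not given in the text are in Appendix A.

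**Lemma 4** *Let $\mathcal P$ be a full model.*

*(a) For each $\mathcal P$-integrable $\psi$ there is $n$ such that $\int|\psi|\,d|v|\le2^n\|v\|_n$ for all $v\in\mathcal E$.*

*(b) If $\mathcal P$ is dominated, some member of $\mathcal P$ has an almost everywhere positive density.*

## 3. Linear properties

To obtain the Bregman form, we must show that $\mathsf S(r,v)$ does not depend on $r$ when $v\in K$. Properness constrains this number directly if $v$ can be added to a measure in $\mathcal C_r$ without leaving $\mathcal C$. We use a weaker condition.

**Definition 5** *A report $r$ accommodates $v\in K$ if there is $u\in\mathcal C$ such that*
$$\text{for every }\eta>0\text{ there is }\mu\in\mathcal C_r\text{ with }\ \mu+\eta u+v\in\mathcal C .$$
*It is rigid if it accommodates every $v\in K$. The set of rigid reports is $\mathcal R^\circ$.*

The mass of $\mu$ may grow without bound as $\eta\to0$, but $u$ must stay fixed. No topology is involved.

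Call $A\subseteq\mathcal R$ *inward closed* if $tr+(1-t)x\in A$ for all $r\in A$, $x\in\mathcal R$ and $t\in(0,1]$. Examples are $\mathcal R$ and $\operatorname{relint}(\mathcal R)$. In a general vector space, we define $\operatorname{relint}(\mathcal R)$ as the set of $r$ such that every $x\in\mathcal R$ satisfies $r=tx+(1-t)x'$ for some $x'\in\mathcal R$ and $t\in(0,1)$.

**Lemma 6** *The set $\mathcal R^\circ$ is inward closed and contains $\operatorname{relint}(\mathcal R)$. If $\Gamma$ is injective, then $\mathcal R^\circ=\mathcal R$.*

The next lemma is a version of Lemma 9 of Frongillo and Kash (2015) that needs no interior point. We replace their path integrals by a telescoping sum, in the manner of envelope arguments in mechanism design (Milgrom and Segal, 2002).

**Lemma 7** *Let $\mathsf S$ be proper on a nonempty inward closed set $A$. There is an odd function $\alpha:K\to\mathbb R$ such that $\mathsf S(r,v)=\alpha(v)$ whenever $r\in A$, $v\in K$, and $\mu+v\in\mathcal C$ for some $\mu\in\mathcal C_r$.*

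The key step carries this identity to a report whose level set may contain no segment in direction $v$. Since $\mathsf S$ need not be continuous in the report, the error has to be controlled by properness alone.

**Lemma 8** *In the setting of Lemma 7, if $r\in A$ accommodates both $v$ and $-v$, then $\mathsf S(r,v)=\alpha(v)$.*

**Proof** Take $u$ as in Definition 5 for $v$. Adding a member of $\Gamma_r$ to $u$ preserves its defining property, so we may assume $u\ne0$ and $\Gamma(u)\in A$. Given $\eta>0$, choose $\mu$ as in the definition. Put $r'=\Gamma(\mu+\eta u)\in A$ and $\Delta=\mathsf S(r',\cdot)-\mathsf S(r,\cdot)$.

Both $\mu+\eta u$ and $\mu+\eta u+v$ belong to $\mathcal C_{r'}$, so $\mathsf S(r',v)=\alpha(v)$. Properness gives $\Delta(\mu)\le0\le\Delta(\mu+\eta u+v)$. Therefore
$$\mathsf S(r,v)-\alpha(v)=-\Delta(v)\le\eta\,\Delta(u)\le\eta\big(\mathsf S(\Gamma(u),u)-\mathsf S(r,u)\big).$$
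The last bracket is finite and independent of $\eta$, so $\mathsf S(r,v)\le\alpha(v)$. The same argument for $-v$ gives the reverse inequality. ∎

We can now state the main theorem.

**Theorem 9** *Let $\mathcal P$ be convex and let $\Gamma$ be a linear property with values in any real vector space. Let $A\subseteq\mathcal R^\circ$ be nonempty and inward closed; in particular, $A$ may be $\mathcal R^\circ$ if that set is nonempty.*

*(i) A scoring rule $\mathsf S$ is proper on $A$ if and only if there are a convex $G:A\to\mathbb R$ with subgradients $\{dG_r\}_{r\in A}$ and a $\mathcal P$-integrable $f$ such that*
$$\mathsf S(r,p)=G(r)+dG_r(\Gamma(p)-r)+\mathbb E_p[f]\qquad\text{for all } r\in A,\ p\in\mathcal P.\tag{3}$$
*One may take $f=\mathsf S(r_0,\cdot)$ for any $r_0\in A$.*

*(ii) If $\mathsf S$ is proper on all of $\mathcal R$, then with this choice of $f$, the function $G$ has a convex extension to $\mathcal R$ satisfying*
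$$\mathsf S(\Gamma(p),p)=G(\Gamma(p))+\mathbb E_p[f]\qquad\text{for all }p\in\mathcal P.\tag{4}$$

Suppose that $\Gamma(p)=\mathbb E_p[\phi]$ and that $dG_r$ commutes with this expectation. Then (3) is equivalent to (1), with $h$ defined as the remainder. Taking $\mathcal V=\mathbb R^k$ and $A=\operatorname{relint}(\mathcal R)$ thus recovers Theorem 2. Taking $\Gamma$ to be the identity recovers the classical characterization of real-valued proper scoring rules, at every report.

The theorem on ratios of expectations (Frongillo and Kash, 2015, Theorem 13) extends as well, by the rescaling used there.

**Corollary 10** *Let $\Gamma(p)=Lp/\mathbb E_p[b]$, where $L:\mathcal E\to\mathcal V$ is linear and $b$ is $\mathcal P$-integrable with $\mathbb E_p[b]>0$ on $\mathcal P$. Define rigidity using $K=\{v:Lv=0,\ v(b)=0\}$. Then Theorem 9(i) holds with (3) replaced by*
$$\mathsf S(r,p)=G(r)\,\mathbb E_p[b]+dG_r\big(Lp-r\,\mathbb E_p[b]\big)+\mathbb E_p[f].$$

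## 4. Rigid reports

### 4.1. Existence and maximality

In a full model, a countable mixture supplies the auxiliary measure $u$. The device is the passage from norm convergence to relatively uniform convergence, which is familiar from Banach lattices (Aliprantis and Burkinshaw, 2006).

In a dominated model, let $\Omega_r$ be the essential union of the sets $\{dp/d\lambda>0\}$ over $p\in\Gamma_r$. Its complement consists of the outcomes that the report $r$ rules out.

**Lemma 11** *In a full model, $r$ accommodates every $v\in K$ in the closure of $\mathcal C-\mathcal C_r$. In a dominated full model, this includes every $v\in K$ with $|v|(\Omega\setminus\Omega_r)=0$.*

For densities, this yields a description of proper scores at all reports.

**Theorem 12** *Let $\mathcal P$ be a dominated full model. Then $\Gamma(p)$ is rigid whenever $p$ has an almost everywhere positive density. If $\mathsf S$ is proper and $G,f$ are as in Theorem 9(ii), then for every $r\in\mathcal R$ there is a linear $d_r:\mathcal V\to\mathbb R$ with*
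$$\mathsf S(r,p)=G(r)+d_r(\Gamma(p)-r)+\mathbb E_p[f]\qquad\text{whenever }p(\Omega_r)=1 .$$

We next show that Definition 5 is sharp. A *penalty at $r$* is a $\mathcal P$-integrable function whose expectation is nonnegative on $\mathcal P$ and zero on $\Gamma_r$. Such a term is responsible for the boundary counterexample of Frongillo and Kash (2015, Example 2).

**Theorem 13** *Suppose that $\Omega$ is finite and $\mathcal P$ is convex, or that $\mathcal P$ is a dominated full model. Then $\mathcal R^\circ\neq\emptyset$, and the following are equivalent for $r\in\mathcal R$:*

*(a) $r$ is rigid;*

*(b) every proper score has a representation (3) valid on $\mathcal R^\circ\cup\{r\}$;*

*(c) every penalty at $r$ is determined.*

Recall that $r$ is in the quasi-relative interior of $\mathcal R$ if every continuous linear functional minimized over $\mathcal R$ at $r$ is constant on $\mathcal R$. This condition does not suffice.

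**Example 1** Let $\mathcal P$ consist of all distributions on $\{0,1,2,\dots\}$. Define
$$v(0)=\tfrac13,\quad p(0)=0,\qquad v(i)=(-\tfrac12)^i,\quad p(i)=3\cdot4^{-i}\quad(i\ge1).$$
Let $\Gamma$ be the quotient map into $\ell^1/\mathbb Rv$, and let $r=\Gamma(p)$. Since $v$ has total mass zero, $K=\mathbb Rv$.

A continuous functional on the quotient is a bounded $\psi$ with $v(\psi)=0$. If it is minimized at $r$, then $\psi$ is constant on $\{1,2,\dots\}$, and $v(\psi)=0$ forces the same value at $0$. So $r$ is in the quasi-relative interior.

However, $p+tv$ has a negative entry for every $t\ne0$, so $\Gamma_r=\{p\}$. The indicator of $\{0\}$ is thus an undetermined penalty at $r$. By Theorem 13, the Bregman form fails at $r$ for some proper score.

### 4.2. Marginals

For marginals of densities, a proper score cannot reward any interaction between coordinates beyond those being reported, except through a fixed term.

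**Corollary 14** *Let $\mathcal P$ consist of all distributions with a density with respect to a product probability measure $\lambda_1\otimes\cdots\otimes\lambda_m$. Let $\Gamma(p)$ list the marginals of $p$ on the coordinate sets in a nonempty family $\mathcal I$. For every proper $\mathsf S$ there is an $f$ such that, at each report $r$ arising from a positive density,*
$$\mathsf S(r,\omega)=f(\omega)+\sum_{I\in\mathcal I}\mathsf S_I(r,\omega_I)\quad\text{almost everywhere},$$
*for some bounded measurable functions $\mathsf S_I(r,\cdot)$.*

With a single marginal, $\mathsf S-f$ is therefore a classical proper score for that marginal on positive densities. For Lebesgue densities the relative interior is empty here, because no density dominates a positive multiple of every other density.

Without domination, even (4) can fail.

**Example 2** Let $\mathcal P$ consist of all Borel distributions of $(x,y)\in[0,1]\times\{0,1\}$, and let $\Gamma(p)$ be the law of $x$. Put
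$$\mathsf S(r,(x,y))=-\int_0^1\big(r([0,t])-\mathbb 1_{x\le t}\big)^2dt+y\,\mathbb 1_{r(\{x\})>0}.$$
The first term is the continuous ranked probability score, which elicits $\Gamma$. The second term is proper, because the atoms of $r$ that are not atoms of $\Gamma(p)$ form a countable set of $\Gamma(p)$-measure zero. So $\mathsf S$ is bounded and elicits $\Gamma$.

Suppose (4) held. Point masses would give $f(x,1)-f(x,0)=1$ for every $x$. Taking $x$ uniform and $y$ constant would give $\int_0^1(f(x,1)-f(x,0))\,dx=0$, a contradiction. Hence $\mathcal R^\circ=\emptyset$, and the existence of a rigid report cannot be dropped from Theorem 9(ii).

### 4.3. Means and moments

Frongillo and Kash (2015) observe that the pointwise form (1) requires subgradients to commute with expectations. In many cases this is automatic, because the subgradients can be chosen continuous.

**Proposition 15** *Let $\mathcal P$ be a full model and $\mathcal V$ a Fréchet space. Suppose $L$ is continuous and $\operatorname{span}(\mathcal R-\mathcal R)$ is closed. Then the functionals $d$ in (2) and $dG_r$ in (3) can be chosen continuous.*

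First let $\Omega=\mathcal V$ be a Fréchet space with increasing defining seminorms $|\cdot|_n$. Let $\mathcal P$ consist of the Borel distributions that are carried by a separable closed subspace and integrate every $|\cdot|_n$. Let $\Gamma$ be the Bochner mean.

**Corollary 16** *The proper scores for the mean are exactly the functions*
$$\mathsf S(r,x)=G(r)+dG_r(x-r)+f(x),$$
*where $G:\mathcal V\to\mathbb R$ is continuous and convex, the $dG_r$ are continuous subgradients, and $f$ is $\mathcal P$-integrable. The mean is elicitable if and only if $\mathcal V$ carries a continuous strictly convex norm.*

Thus the mean is not elicitable in $\mathbb R^{\mathbb N}$, which has no continuous norm. Nor is it elicitable in $\ell^\infty(I)$ for uncountable $I$. Indeed, adding a continuous strictly convex norm to the supremum norm would give an equivalent strictly convex norm, and none exists (Day, 1955).

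Now let $\mathcal P$ consist of all Borel distributions on $\mathbb R$ with finite moments of every order, and let $\Gamma(p)=(\mathbb E_p[x^i])_{i\ge1}$. This is a full model with $w_n=(1+|x|)^n$. The relative interior of $\mathcal R$ is empty, because even moments can grow arbitrarily fast. A moment sequence is *indeterminate* if more than one distribution has it; the lognormal sequence is an example (Heyde, 1963).

**Theorem 17** *A moment sequence is rigid if and only if it is indeterminate. A scoring rule is proper on the indeterminate sequences if and only if, for each such $r$ and all $x\in\mathbb R$,*
$$\mathsf S(r,x)=G(r)+\sum_{i=1}^{N(r)}d_i(r)\,(x^i-r_i)+f(x).$$
*Here $G$ is convex on $\mathcal R^\circ$, the sequence $(d_1(r),\dots,d_{N(r)}(r),0,0,\dots)$ is a subgradient of $G$ at $r$, and $f$ is $\mathcal P$-integrable. For each determinate $r$, some proper score has no representation (3) on $\mathcal R^\circ\cup\{r\}$.*

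## 5. Elicitable linear properties

### 5.1. A criterion

Let $\Phi:\Omega\to\ell^2$ be measurable with $\mathcal P$-integrable norm. Suppose that $\mathbb E_p[\Phi]=m(\Gamma(p))$ for an injective map $m$. Then the *kernel score*
$$\mathsf S(r,\omega)=2\langle m(r),\Phi(\omega)\rangle-\|m(r)\|^2\tag{5}$$
elicits $\Gamma$, since reporting $r$ loses $\|m(r)-m(\Gamma(p))\|^2$ in expectation (cf. Gneiting and Raftery, 2007). For densities, this construction reaches every elicitable linear property.

**Theorem 18** *Let $\Gamma$ be a linear property on a full model, and consider the following statements:*

*(a) a kernel score (5) elicits $\Gamma$;*

*(b) $\Gamma$ is elicitable;*

*(c) for some $n$, the subspace $K$ is closed in $\mathcal E$ with respect to the single norm $\|\cdot\|_n$.*

*Then (a)⇒(b)⇒(c). If the model is dominated and the $\sigma$-algebra is countably generated, all three are equivalent.*

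The implication (b)⇒(c) is a Baire category argument, like the uniform boundedness principle. It shows that one weight $w_n$ controls the optimal expected score on an open set. No single weight controls all the moments.

**Corollary 19** *The sequence of all moments is not elicitable, either on all distributions with finite moments or on those among them with a Lebesgue density.*

**Proof** Fix $n$. Let $g$ be a real Schwartz function whose moment of order $n+1$ is one and whose other moments, including that of order zero, vanish. One obtains $g$ by Fourier inversion from a compactly supported smooth function equal to a suitable multiple of $\xi^{n+1}$ near the origin, and then taking the real part.

For $t\ge1$, put $g_t(x)=t^{-n-2}g(x/t)$. This function has the same moments as $g$, and $\|g_t\|_n\le\|g\|_n/t$. Viewed as signed measures, the elements $g-g_t$ of $K$ therefore converge in $\|\cdot\|_n$ to $g\notin K$. So (c) fails for every $n$. ∎

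By contrast, every finite set of moments is elicitable on these domains, and so is the whole distribution.

### 5.2. Scope of the criterion

Corollary 19 depends on the requirement that expected scores be finite. It is common to allow the value $-\infty$ in order to include the logarithmic score (Gneiting and Raftery, 2007; Waggoner, 2021). In infinite dimensions, this changes which linear properties can be elicited.

**Example 3** For a moment sequence $r$ and $i\ge1$, define the vectors $z_i(x)=(1,x^i)$ and $t_i(r)=(1,r_i)/(1+r_{2i})$. Put
$$s_i(r,x)=2\,t_i(r)\cdot z_i(x)-|t_i(r)|^2|z_i(x)|^2,\qquad \mathsf S=\sum_{i\ge1}s_i/i!\,.$$
Since $|t_i(r)|\le1$, the series converges for every $x$. Since $s_i\le1$, expectations may be taken term by term, with values in $[-\infty,\infty)$.

As a function of $t_i$, the expectation of $s_i$ under $p$ is uniquely maximized at $t_i(\Gamma(p))$, where its value lies in $(0,1]$. Moreover, $t_i(r)$ determines $r_i$. So the true moment sequence has a finite expected score and is the unique maximizer. By Corollary 19, some false report must have expected score $-\infty$.

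The extra hypotheses in the last sentence of Theorem 18 also cannot simply be deleted. The mean in $\ell^\infty(I)$, for uncountable $I$, satisfies (c) but not (b). We leave open an intermediate case.

**Question 1** *Let $\phi_1,\phi_2,\dots$ be Borel functions on a Polish space, let $\mathcal P$ consist of all distributions that integrate them, and let $w_n=1+\sum_{i\le n}|\phi_i|$. Does condition (c) imply that $(\mathbb E_p[\phi_i])_{i\ge1}$ is elicitable?*

## Appendix A. Omitted material

### Proof of Lemma 4

(a) Otherwise, for each $n$ there is $\mu_n\in\mathcal C$ with $\|\mu_n\|_n=2^{-n}$ and $\mu_n(|\psi|)>1$. The norms increase with $n$, so $\sum_n\|\mu_n\|_m<\infty$ for every $m$. Then $\sum_n\mu_n$ belongs to $\mathcal C$ and does not integrate $\psi$, a contradiction.

(b) Choose $c_n>0$ with $\lambda(c_nw_n>2^{-n})\le2^{-n}$. By the Borel–Cantelli lemma, $W=\sum_nc_nw_n$ is finite almost everywhere. Since $1/W\le w_n/W\le1/c_n$, the density proportional to $1/W$ defines a member of $\mathcal P$. ∎

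### Proof of Lemma 6

Let $r'=tr+(1-t)\Gamma(q)$ with $t\in(0,1]$. If $\mu\in\mathcal C_r$, then $\mu'=\mu+\frac{1-t}{t}\mu(\Omega)q$ belongs to $\mathcal C_{r'}$. If also $\mu+\eta u+v\in\mathcal C$, then $\mu'+\eta u+v\in\mathcal C$. So $r'$ is rigid whenever $r$ is.

Now let $r\in\operatorname{relint}(\mathcal R)$ and $v=c(p-q)\in K$. Write $r=t\Gamma(q)+(1-t)\Gamma(q')$ with $t\in(0,1)$. Then $\mu=cq+c\frac{1-t}{t}q'$ belongs to $\mathcal C_r$ and $\mu+v\in\mathcal C$, so we may take $u=0$.

Finally, if $\Gamma$ is injective then $K=\{0\}$, and every report accommodates $0$. ∎

### Proof of Lemma 7

Fix $v\in K$. Call a nonzero $\mu\in\mathcal C$ *admissible* if $\Gamma(\mu)\in A$ and $\mu+v\in\mathcal C$. Admissible measures exist: if $v=c(p-q)$ and $\Gamma(p_0)\in A$, then $cq+p_0$ is one.

Let $\mu$ be admissible, let $\nu\in\mathcal C$, and let $N\ge1$. Put $\mu_j=\mu+(j/N)\nu$ and $r_j=\Gamma(\mu_j)$ for $0\le j\le N$. Each $r_j$ belongs to $A$, and both $\mu_j$ and $\mu_j+v$ belong to $\mathcal C_{r_j}$. With $\Delta_j=\mathsf S(r_j,\cdot)-\mathsf S(r_{j-1},\cdot)$, properness gives
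$$\Delta_j(\mu_{j-1}+v)\le0\le\Delta_j(\mu_j),\qquad \Delta_j(\mu_{j-1})\le0\le\Delta_j(\mu_j+v).$$
Hence $|\Delta_j(v)|\le\Delta_j(\nu)/N$. Summing over $j$ gives
$$|\mathsf S(r_N,v)-\mathsf S(r_0,v)|\le\frac{\mathsf S(r_N,\nu)-\mathsf S(r_0,\nu)}{N}.$$
The reports $r_0=\Gamma(\mu)$ and $r_N=\Gamma(\mu+\nu)$ do not depend on $N$. So $\mathsf S(\Gamma(\mu),v)=\mathsf S(\Gamma(\mu+\nu),v)$.

If $\mu$ and $\mu'$ are both admissible, comparing each with $\mu+\mu'$ shows that $\mathsf S(\Gamma(\mu),v)=\mathsf S(\Gamma(\mu'),v)$. Let $\alpha(v)$ be this common value. The measure $\mu+v$ is admissible for $-v$ and has the same report as $\mu$, so $\alpha(-v)=-\alpha(v)$. ∎

### Proof of Theorem 9

(i) If (3) holds, properness on $A$ is the subgradient inequality.

Conversely, suppose $\mathsf S$ is proper on $A$. Fix $r_0\in A$ and put $f=\mathsf S(r_0,\cdot)$. For $r\in A$ and $v\in K$, Lemma 8 gives $\mathsf S(r,v)=\alpha(v)=v(f)$. Thus $\mathsf S(r,\cdot)-f$ is determined. By (2), its expectation is an affine function of $\Gamma(p)$. Let $G(r)$ be the value of that function at $r$, and let $dG_r$ be its linear part. This gives (3).

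For $x\in A$, properness at any $p\in\Gamma_x$ now reads $G(r)+dG_r(x-r)\le G(x)$. So each $dG_r$ is a subgradient. The function $G$ is a pointwise maximum of affine functions on the convex set $A$, and is therefore convex.

(ii) Apply Lemmas 7 and 8 on the inward closed set $\mathcal R$. For $x\in\mathcal R$ and $p,q\in\Gamma_x$, they give
$$\mathsf S(x,p-q)=\alpha(p-q)=\mathsf S(r_0,p-q).$$
So $G(x)=\mathsf S(x,p)-\mathbb E_p[f]$ does not depend on the choice of $p\in\Gamma_x$, and it extends the function in (i). The composition $G\circ\Gamma$ is the convex function $p\mapsto\max_r\mathsf S(r,p)-\mathbb E_p[f]$. Since $\Gamma$ is affine and onto $\mathcal R$, the function $G$ is convex. ∎

### Proof of Corollary 10

The set $\mathcal P^b=\{\mu\in\mathcal C:\mu(b)=1\}$ is convex and generates $\mathcal C$. On this set the ratio equals $L\mu$. The inequalities defining properness are unchanged by positive rescaling.

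The proofs of (2), Lemmas 6–8 and Theorem 9 use total mass only as a linear functional on $\mathcal E$ that is positive on $\mathcal C\setminus\{0\}$. They therefore apply to $\mathcal P^b$, with $\mu(b)$ in place of $\mu(\Omega)$. Evaluate (3) at $p/\mathbb E_p[b]$ and multiply by $\mathbb E_p[b]$. ∎

### Proof of Lemma 11

Suppose $v$ is in the closure of $\mathcal C-\mathcal C_r$. Write $v=\nu_j-\mu_j+e_j$ with $\nu_j\in\mathcal C$, $\mu_j\in\mathcal C_r$ and $\|e_j\|_j\le4^{-j}$. Then $u=\sum_j2^j|e_j|$ belongs to $\mathcal C$. Given $\eta>0$, choose $j$ with $2^{-j}\le\eta$. We have $\eta u+e_j\ge0$, so
$$\mu_j+\eta u+v=\nu_j+(\eta u+e_j)\in\mathcal C .$$

In the dominated case, there are $p_1,p_2,\ldots\in\Gamma_r$ with $\Omega_r=\bigcup_i\{dp_i/d\lambda>0\}$ up to a null set. Put $\mu_j=j(p_1+\dots+p_j)\in\mathcal C_r$. The densities of the $\mu_j$ tend to infinity almost everywhere on $\Omega_r$. If $v$ is carried by $\Omega_r$, the negative parts $(v+\mu_j)^-\le|v|$ tend to zero in every norm, by dominated convergence. Hence $(v+\mu_j)^+-\mu_j\to v$. ∎

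### Proof of Theorem 12

If $\Gamma_r$ contains a positive density, then $\Omega\setminus\Omega_r$ is null, so $r$ is rigid by Lemma 11. Such a report exists by Lemma 4(b). Theorem 9 therefore applies, with $f=\mathsf S(r_0,\cdot)$ for a rigid $r_0$.

Now let $r$ be arbitrary. By Lemma 11 and Lemma 8 with $A=\mathcal R$, we have $\mathsf S(r,v)=\alpha(v)=v(f)$ for all $v\in K$ carried by $\Omega_r$. So $\mathsf S(r,\cdot)-f$ is determined on the convex set $\{p\in\mathcal P:p(\Omega_r)=1\}$, which contains $\Gamma_r$. By (2), its expectation there is affine in $\Gamma(p)$. By (4), its value at $r$ is $G(r)$. ∎

### Proof of Theorem 13

For finite $\Omega$, the set $\mathcal R$ is finite-dimensional, so $\mathcal R^\circ\supseteq\operatorname{relint}(\mathcal R)\ne\emptyset$. For dominated models, nonemptiness follows from Lemma 4(b) and Theorem 12.

(a)⇒(b) is Theorem 9.

(b)⇒(c). Let $\psi$ be a penalty at $r$. Put $\mathsf S(r,\cdot)=-\psi$, and put $\mathsf S(r',\cdot)=0$ for $r'\ne r$. This rule is proper. If $\mathcal R=\{r\}$, then $\psi$ has mean zero on $\mathcal P$ and is determined. Otherwise the nonempty inward closed set $\mathcal R^\circ$ contains some $r_0\neq r$. Equation (3) at $r_0$ shows that $f$ is determined. Equation (3) at $r$ then shows that $\psi$ is determined. This implication uses only that $\mathcal R^\circ\ne\emptyset$.

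(c)⇒(a), dominated case. The indicator of any measurable subset of $\Omega\setminus\Omega_r$ is a penalty at $r$. If all these indicators are determined, every $v\in K$ is carried by $\Omega_r$. Lemma 11 applies.

(c)⇒(a), finite case. Let $D=\mathcal C-\mathcal C_r$, a convex cone containing both $\mathcal C$ and $-\mathcal C_r$. If some $v\in K$ were outside $\overline D$, separation would give a function $\psi$ that is nonnegative on $D$ and has $v(\psi)<0$. This would be an undetermined penalty. So $K\subseteq\overline D$.

Choose $u$ in the interior of $\mathcal C$ relative to $\mathcal E$. It is also interior to $D$, so $v+\eta u\in D$ for all $v\in\overline D$ and $\eta>0$. Thus $r$ is rigid. ∎

### Proof of Corollary 14

By Theorems 9 and 12, $\psi=\mathsf S(r,\cdot)-f$ is determined. By Lemma 4(a), with all weights equal to one, it is essentially bounded.

Let $\lambda$ be the product measure, and let $T_I$ be conditional expectation given $\omega_I$ under $\lambda$. The $T_I$ are commuting orthogonal projections of $L^2(\lambda)$ that preserve boundedness. Hence $Q=\prod_{I\in\mathcal I}(1-T_I)$ is an orthogonal projection with $T_IQ=0$ for each $I\in\mathcal I$.

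The signed measure with density $Q\psi$ therefore lies in $K$. So $\int(Q\psi)^2d\lambda=\int\psi\,Q\psi\,d\lambda=0$. Expanding the product in the equation $Q\psi=0$ expresses $\psi$ as a sum of bounded functions, each depending on a single $\omega_I$. ∎

### Proof of Proposition 15

The space $\mathcal E_0=\{v\in\mathcal E:v(\Omega)=0\}$ is Fréchet. The map $L$ sends it continuously onto the Fréchet space $\operatorname{span}(\mathcal R-\mathcal R)$, with kernel $K$.

If $\psi$ is determined, then $v\mapsto v(\psi)$ vanishes on $K$ and is continuous by Lemma 4(a). By the open mapping theorem, it equals $d\circ L$ on $\mathcal E_0$ for a continuous linear $d$. Extend $d$ to $\mathcal V$ by the Hahn–Banach theorem. For a fixed $p_0\in\mathcal P$ we get $\mathbb E_p[\psi]=\mathbb E_{p_0}[\psi]+d(\Gamma(p)-\Gamma(p_0))$, which is (2). The subgradients in Theorem 9 were obtained from (2). ∎

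### Proof of Corollary 16

The model is full with $w_n=1+|\cdot|_n$, and $|Lv|_n\le\|v\|_n$. Since $\mathcal R=\mathcal V$, every report is rigid. Theorem 9 and Proposition 15, evaluated at point masses, give the stated form with continuous $dG_r$. As a maximum of continuous affine functions, $G$ is lower semicontinuous. A finite lower semicontinuous convex function on a Fréchet space is continuous. Conversely, continuous functionals commute with the mean, so every score of the stated form is proper.

Such a score elicits the mean exactly when $G$ is strictly convex. In that case, consider
$$B=\{x:G(x)+G(-x)\le2G(0)+1\},$$
a closed symmetric convex neighborhood of zero. Strict convexity prevents $B$ from containing a line, and prevents its boundary from containing a segment. The gauge of $B$ is thus a continuous strictly convex norm.

Conversely, the square of such a norm is continuous and strictly convex. It has a continuous subgradient at every point, so it generates a score that elicits the mean. ∎

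### Proof of Theorem 17

We use two classical facts.

First, every real sequence, indexed from zero, is the moment sequence of a signed measure in $\mathcal E$ (Boas, 1939). To see this, use Borel's lemma to obtain a compactly supported smooth function with prescribed derivatives at zero, and apply Fourier inversion.

Second, suppose $r$ is indeterminate, with orthonormal polynomials $P_j$. Then $\sum_jP_j(x)^2$ converges uniformly on compact sets. Moreover, for every real $x$, some $p_x\in\Gamma_r$ has mass $\rho(x)=1/\sum_jP_j(x)^2$ at $x$ (Akhiezer, 1965; Simon, 1998).

*Determined functions.* By the first fact, Proposition 15 applies with $\mathcal V=\mathbb R^{\mathbb N}$. A continuous functional on this space involves only finitely many coordinates. Evaluating (2) at point masses shows that every determined function is a polynomial.

*Indeterminate reports.* Let $r$ be indeterminate. Fix $T>0$ and put $c=\min_{[-T,T]}\rho>0$. If $q$ is a finitely supported distribution on $[-T,T]$, then $\sum_xq(\{x\})p_x$ belongs to $\Gamma_r$ and dominates $cq$.

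For a general distribution $q$ on $[-T,T]$, take finitely supported distributions $q_j$ on that interval converging weakly to $q$. Choose $p_j\in\Gamma_r$ with $p_j\ge cq_j$. The $p_j$ have a common second moment, so a subsequence converges weakly to some $p$. Their common higher moments make each power of $x$ uniformly integrable, so $p\in\Gamma_r$. Testing against nonnegative bounded continuous functions gives $p\ge cq$.

It follows that the negative part of any compactly supported $v\in\mathcal E$ is dominated by a member of $\mathcal C_r$. Hence $v\in\mathcal C-\mathcal C_r$. Such measures are dense in $\mathcal E$, so $r$ is rigid by Lemma 11.

*Determinate reports.* Suppose $\Gamma_r=\{p\}$, and choose $x_0$ with $p(\{x_0\})=0$. The indicator of $\{x_0\}$ is a penalty at $r$. It is not a polynomial, so it is not determined. Indeterminate sequences exist, so $\mathcal R^\circ\neq\emptyset$. The proof of (b)⇒(c) in Theorem 13 now gives a proper score with no representation (3) on $\mathcal R^\circ\cup\{r\}$. By Theorem 9, $r$ is not rigid.

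The stated form of the scores follows from Theorem 9 and Proposition 15 by evaluating at point masses. Conversely, that form gives (3) on taking expectations. ∎

### Proof of Theorem 18

(a)⇒(b) is immediate.

(b)⇒(c). Let $\mathsf S$ elicit $\Gamma$. On $\mathcal C\setminus\{0\}$ put
$$H(\mu)=\mathsf S(\Gamma(\mu),\mu)=\max_r\mathsf S(r,\mu).$$
By Lemma 4(a), each $\mathsf S(r,\cdot)$ is continuous on $\mathcal E$, so $H$ is lower semicontinuous. Define
$$\mathcal R_n=\{r:|\mathsf S(r,v)|\le2^n\|v\|_n\text{ for all }v\in\mathcal E\},\qquad D_n=\{\mu\in\mathcal C\setminus\{0\}:\Gamma(\mu)\in\mathcal R_n\}.$$

The sets $D_n$ increase, and by the same lemma they cover $\mathcal C\setminus\{0\}$. This set is open in a complete metric space. By Baire's theorem, the closure of some $D_n$ contains a set
$$U=\{\mu\in\mathcal C:\|\mu-\mu_0\|_m<\delta\}\subseteq\mathcal C\setminus\{0\},$$
with $\mu_0\in\mathcal C$ and $\delta>0$. Increasing the smaller of $m$ and $n$, we may assume $m=n$.

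The function $H_n=\sup_{r\in\mathcal R_n}\mathsf S(r,\cdot)$ is Lipschitz for $\|\cdot\|_n$. We have $H_n\le H$, with equality on $D_n$. If $\mu\in U$ and $\mu_j\in D_n$ converge to $\mu$ in $\mathcal E$, then
$$H(\mu)\le\liminf_jH(\mu_j)=\lim_jH_n(\mu_j)=H_n(\mu).$$
So $H=H_n$ on $U$.

Let $v\in\mathcal E$ be the $\|\cdot\|_n$-limit of a sequence $v_j\in K$. Then $v(\Omega)=0$, and after scaling we may assume $\|v\|_n<\delta$. For large $j$, the measures $\mu_0+v_j^+$ and $\mu_0+v_j^-$ lie in $U$ and have the same report. Thus $H$ is affine on the segment between them.

Now $v_j^\pm\to v^\pm$ in $\|\cdot\|_n$, and $H$ is Lipschitz on the convex set $U$ for this norm. Hence $H$ is also affine on the segment between $\mu_+=\mu_0+v^+$ and $\mu_-=\mu_0+v^-$. If $r$ is the report at the midpoint, then
$$\mathsf S(r,\mu_+)+\mathsf S(r,\mu_-)=H(\mu_+)+H(\mu_-).$$
So $r$ is optimal at both endpoints. Since $\mathsf S$ elicits $\Gamma$, we get $\Gamma(\mu_+)=\Gamma(\mu_-)$. The two measures have equal mass, and therefore $v=\mu_+-\mu_-\in K$.

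(c)⇒(a) under the additional hypotheses. Passing to densities embeds $(\mathcal E,\|\cdot\|_n)$ isometrically in the separable Banach space $X=L^1(w_n\,d\lambda)$. Let $\overline K$ be the closure of $K$ in $X$. By (c), $\overline K\cap\mathcal E=K$.

The separable Banach space $X/\overline K$ has a sequence of functionals of norm at most one that separates its points. These functionals are represented by measurable functions $\psi_j$ with $|\psi_j|\le w_n$. Thus, for $v\in\mathcal E$, we have $v\in K$ exactly when $v(\psi_j)=0$ for all $j$.

Put $\Phi=(2^{-j}\psi_j)_{j\ge1}$. Then $\|\Phi\|\le w_n$, and $\mathbb E_p[\Phi]=\mathbb E_q[\Phi]$ if and only if $\Gamma(p)=\Gamma(q)$. So $\mathbb E_p[\Phi]=m(\Gamma(p))$ for an injective $m$, and the score (5) elicits $\Gamma$. ∎
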